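# Optimal Quantum Semidefinite Programming with Many Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum algorithms can solve a semidefinite program (SDP) with $m$ constraints on $n\times n$ matrices at a cost proportional to $\sqrt m+\sqrt n$, but they pay heavily for accuracy. For block-encoded inputs and normalized accuracy $\varepsilon$, the best known upper bound is $\widetilde O(\sqrt m/\varepsilon^4+\sqrt n/\varepsilon^5)$ queries, against a lower bound of $\widetilde\Omega(\sqrt m/\varepsilon)$. We give an algorithm that finds an $\varepsilon$-optimal primal–dual pair with $\widetilde O(\sqrt m/\varepsilon^2+\sqrt n/\varepsilon^4)$ queries, and we prove that the first term is necessary. This determines the query complexity, up to logarithmic factors, whenever $n\ge 1/\varepsilon$ and $m\ge n/\varepsilon^4$. The main idea comes from multi-distribution learning: if the coordinate-wise maximum of a Hedge trajectory has small total mass, then the work done in one round can be reused in all later rounds.

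## 1 Introduction

Semidefinite programming has been a central testing ground for quantum optimization since the work of Brandão and Svore (2017). After a standard rescaling (see Section 7), an SDP is specified by Hermitian matrices $A_1,\dots,A_m\in\mathbb C^{n\times n}$ of operator norm at most one. The task is to find a density matrix $\widehat\rho$ and a probability vector $\widehat y$ such that

$$\max_{1\le j\le m}\operatorname{tr}(A_j\widehat\rho)-\lambda_{\min}\Big(\sum_{j=1}^m\widehat y_jA_j\Big)\le\varepsilon. \tag{1}$$

We measure an algorithm by the number of quantum queries it makes to the matrices. In many uses of (1), constraints far outnumber dimensions.

- *Experimental design.* An E-optimal design maximizes $\lambda_{\min}(\sum_jy_jA_j)$ over a large catalogue of candidate experiments. The vector $\widehat y$ is the desired answer.
- *Fitting quantum states.* Matching a state to measurement data takes two constraints per observable, and there are already $n^2$ Pauli observables.
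- *Combinatorial relaxations.* Adding triangle inequalities to a cut relaxation creates about $n^3$ constraints.

**Gaps in prior results.** The first quantum solvers had cost proportional to $\sqrt{mn}$. Brandão et al. (2019) replaced this product by a sum, using the quantum OR lemma. To our knowledge, the best bounds for block-encoded inputs remain those of van Apeldoorn and Gilyén (2019a):

$$\widetilde O\Big(\frac{\sqrt m}{\varepsilon^4}+\frac{\sqrt n}{\varepsilon^5}\Big)\qquad\text{and}\qquad\widetilde\Omega\Big(\frac{\sqrt m}{\varepsilon}\Big).$$

The exponents of $1/\varepsilon$ matter all the more now that sparse SDPs have sublinear classical solvers (Brandão et al., 2026).

More is known for diagonal matrices, that is, for zero-sum games. Bouland et al. (2023) and Gao et al. (2023) obtained $\widetilde O(\sqrt{m+n}/\varepsilon^{2.5})$ queries, and arXiv:2612.39580 contains recent results for that case, including an accuracy-dependent lower bound. The two 2023 algorithms store the primal iterate as a sparse classical vector, which is not possible for general SDPs. This leaves the following question.

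> **Question:** *What is the optimal power of $1/\varepsilon$ multiplying $\sqrt m$ in the quantum query complexity of semidefinite programming?*

| Paper | Queries |
|---|---|
| van Apeldoorn et al. (2020) | $\sqrt{mn}/\varepsilon^8$ |
| Brandão et al. (2019) | $\sqrt m/\varepsilon^{10}+\sqrt n/\varepsilon^{12}$ |
| van Apeldoorn and Gilyén (2019a) | $\sqrt m/\varepsilon^4+\sqrt n/\varepsilon^5$ |
| **this work (Theorem 1)** | $\sqrt m/\varepsilon^2+\sqrt n/\varepsilon^4$ |
| lower bound: van Apeldoorn and Gilyén (2019a) | $\sqrt m/\varepsilon$ |
| **lower bound: this work (Theorem 2)** | $\sqrt m/\varepsilon^2$ |

*Table 1: Query bounds, without logarithmic factors or the dependence on sparsity. The last row assumes $\min\{n,\sqrt m\}\ge1/\varepsilon$.*

**A preview of our main contributions.** We show that the optimal power is two.

**Theorem 1.** *Let $m,n\ge2$ and $0<\varepsilon\le1/2$. There is a quantum algorithm (Algorithm 1) that makes*

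$$\Big(\frac{\sqrt m}{\varepsilon^2}+\frac{\sqrt n}{\varepsilon^4}\Big)\operatorname{polylog}\Big(m,n,\frac1\varepsilon\Big)$$

*queries and, with probability at least $2/3$, returns a pair $(\widehat\rho,\widehat y)$ satisfying (1).*

This improves the previous bound by a factor between $1/\varepsilon$ and $1/\varepsilon^2$ throughout the parameter range. Two further results accompany it.

- *A matching lower bound.* Producing $\widehat y$ requires $\Omega(\sqrt m/\varepsilon^2)$ queries once $\min\{n,\sqrt m\}\ge1/\varepsilon$ (Theorem 2). The query complexity of (1) is therefore $\widetilde\Theta(\sqrt m/\varepsilon^2)$ when $n\ge1/\varepsilon$ and $m\ge n/\varepsilon^4$. We do not claim that the term $\sqrt n/\varepsilon^4$ is optimal.
- *Standard-form programs.* For $s$-sparse SDPs with the usual scale parameter $\gamma$, the bound $\widetilde O(s(\sqrt m\gamma^4+\sqrt n\gamma^5))$ becomes $\widetilde O(s(\sqrt m\gamma^2+\sqrt n\gamma^4))$ (Theorem 3).

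**Origins of the ideas.** Zhang et al. (2024, Lemma 3) proved that the Hedge weights $w_t$ have polylogarithmic $\sum_j\max_tw_t(j)$ when the opponent plays near-best responses, and they used this to reuse samples across rounds. We take three things from them: this quantity, its role in reuse, and the plan of bounding it through KL divergences over dyadic intervals. A related phenomenon for oblivious opponents appears in arXiv:2612.28113.

The sampled game dynamics follow Grigoriadis and Khachiyan (1995) and Arora and Kale (2016). Keeping classical records of heavy coordinates is an idea of Bouland et al. (2023) and Gao et al. (2023). Exploiting a negative term in a regret bound is familiar from optimistic learning (Syrgkanis et al., 2015), and our chaining step is the Rademacher–Menshov argument.

On the quantum side, we use the OR lemma (Harrow et al., 2017; Brandão et al., 2019), the sliding thresholds of Aaronson (2018), and the alternating measurements of Marriott and Watrous (2005). Our test for a product state resembles spectral gap amplification (Somma and Boixo, 2013). The lower bound uses the adversary method of Ambainis (2002).

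**Notation.** We write $[m]=\{1,\dots,m\}$, and $\mathsf{KL}$ denotes the Kullback–Leibler divergence. The symbol $\widetilde O$ hides factors polylogarithmic in $m$, $n$ and $1/\varepsilon$. Square roots and maxima of vectors are taken coordinate-wise.

## 2 Problem formulation

**Access to the input.** A unitary $U$ is a *block-encoding* of $A$ if $(\langle0|\otimes I)U(|0\rangle\otimes I)=A$. The input is an oracle $\sum_j|j\rangle\langle j|\otimes U_j$, where $U_j$ is a block-encoding of $A_j$. A query is one use of this oracle or its inverse, possibly controlled. An algorithm must work for every such oracle. This is the quantum operator model of van Apeldoorn and Gilyén (2019a).

**The output.** By the minimax theorem,

$$\mathsf{val}:=\min_\rho\max_j\operatorname{tr}(A_j\rho)=\max_y\lambda_{\min}\Big(\sum_jy_jA_j\Big).$$

The left side of (1) is thus nonnegative, and (1) makes both $\widehat\rho$ and $\widehat y$ $\varepsilon$-optimal. The vector $\widehat y$ is returned explicitly. As in earlier solvers, $\widehat\rho$ is returned as a classical description from which a copy can be prepared with $\widetilde O(\sqrt n/\varepsilon)$ queries.

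## 3 Algorithm

Let $b$ be the power of two in $[8/\varepsilon,16/\varepsilon)$, and set

$$\eta=\frac1b,\qquad D=\lceil\ln(mn)\rceil,\qquad T=b^2D,\qquad\beta=\eta T,$$

$$L=\lfloor\log_2T\rfloor+1,\qquad M=\lceil\log_2m\rceil,\qquad\kappa=15\ln(100T).$$

Note that $D\ge2$, $\beta=\widetilde O(1/\varepsilon)$ and $T\le\beta^2$.

**The ideal process.** The algorithm simulates the following game. Round $t=0,\dots,T-1$ has three parts.

(a) The matrix player chooses a Gibbs state, which determines a payoff vector $g_t\in[-1,1]^m$:

$$H_t=\frac1T\sum_{s<t}A_{j_s},\qquad\rho_t=\frac{e^{-\beta H_t}}{\operatorname{tr}e^{-\beta H_t}},\qquad g_t(j)=\operatorname{tr}(A_j\rho_t).$$

(b) The constraint player chooses the distribution $w_t(j)\propto e^{u_t(j)}$. For $t\ge1$, let $2^{\nu(t)}$ be the largest power of two dividing $t$, and let $t^-=t-2^{\nu(t)}$. We define

$$u_0=0,\qquad u_t=u_{t^-}+\frac{\eta}{1+(\nu(t)+1)/L}\sum_{s=t^-}^{t-1}g_s\qquad(1\le t\le T). \tag{2}$$

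This is Hedge with one change. The past is cut into dyadic blocks, and longer blocks receive slightly smaller stepsizes.

(c) Each constraint receives an independent *mark* $\theta_{t,j}\sim\mathrm{Exp}(1)$. The index $j_t$ maximizes the *score* $u_t(j)-\ln\theta_{t,j}$, so that $j_t$ has law $w_t$ given the past. We write $\Gamma_t$ for the difference between the two largest scores.

Unrolling (2) gives $u_t=\sum_{s<t}c_{t,s}g_s$ with known coefficients $c_{t,s}\in[\eta/2,\eta]$. Hence

$$u_t(j)=\beta_t\operatorname{tr}(A_j\sigma_t),\qquad\beta_t=\sum_{s<t}c_{t,s}\le\beta,\qquad\sigma_t=\frac1{\beta_t}\sum_{s<t}c_{t,s}\rho_s, \tag{3}$$

with the convention $\sigma_0=\rho_0$.

**The simulation.** We group the rounds into *epochs* of length $b$, so there are $\beta$ epochs. An epoch starting at $t_0$ prepares a *bank* of $\widetilde O(\beta^2)$ purified copies of $\sigma_{t_0}$. It uses three subroutines.

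- $\mathtt{Normalize}$ returns $z$ with $|z-\ln\sum_je^{u_{t_0}(j)}|\le3$.
- $\mathtt{List}(\mathcal U,a)$ returns a set $\mathcal F\subseteq\mathcal U$. It contains every $j\in\mathcal U$ with $u_{t_0}(j)\ge a$, and no $j$ with $u_{t_0}(j)<a-1$.
- $\mathtt{Select}(\mathcal C,t)$ returns the element of $\mathcal C$ with the largest score in round $t$.

> **Algorithm 1: Dyadic Hedge for semidefinite programming**
>
> **Initialization:** $\mathcal S_0=\dots=\mathcal S_{M-1}=\emptyset$ and $\mathcal S_M=[m]$.
>
> **For** $t_0=0,b,\dots,T-b$:
>
> 1. Prepare the bank and set $z\leftarrow\mathtt{Normalize}$.
> 2. Draw the marks for this epoch. Let $\mathcal U_\ell=\{j:\min_{t_0\le t<t_0+b}\theta_{t,j}\le\kappa2^{-\ell}\}$.
> 3. For $0\le\ell<M$, add the output of $\mathtt{List}(\mathcal U_\ell\setminus\mathcal S_\ell,\ z-3-\ell\ln2)$ to $\mathcal S_\ell$.
> 4. For $t=t_0,\dots,t_0+b-1$, let $\mathcal C_t=\bigcup_{\ell=0}^M\{j\in\mathcal S_\ell:\theta_{t,j}\le\kappa2^{-\ell}\}$ and set $j_t\leftarrow\mathtt{Select}(\mathcal C_t,t)$.
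>
> **Output:** the empirical distribution $\widehat y$ of $j_0,\dots,j_{T-1}$, and $\widehat\rho=\frac1T\sum_{t<T}\rho_t$, described by the same list.

The algorithm aborts if some $\mathcal C_t$ is empty or if it exceeds the query budget fixed in Section 5.1. The sets $\mathcal S_\ell$ never shrink. A constraint discovered at level $\ell$ is never searched for at that level again.

## 4 An overview of the technical ideas

### 4.1 Towards constraint reuse: the mass of the trajectory

Define

$$\overline w_t:=\max_{s\le t}w_s.$$

Quantum search finds $r$ items among $N$ with about $\sqrt{Nr}$ tests. A constraint of weight about $p$ is unlikely to win a round unless its mark is $\widetilde O(p)$. Over the whole run, we therefore search about $mTp$ indices for such constraints. Each is discovered only once, and at most $\|\overline w_T\|_1/p$ constraints ever reach weight $p$. The factors of $p$ cancel, which leaves about

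$$\sqrt{mT\,\|\overline w_T\|_1}$$

tests, each costing $\widetilde O(1/\varepsilon)$ queries.

The weights are stable within an epoch, and this alone gives $\|\overline w_T\|_1=\widetilde O(1/\varepsilon)$ and a cost of $\sqrt m/\varepsilon^{2.5}$. The optimal exponent needs $\|\overline w_T\|_1=\widetilde O(1)$.

### 4.2 Bounding the mass without best responses

The lemma of Zhang et al. does not apply directly. A best response would require an accurate approximation of $\sum_jw_t(j)A_j$ in every round, whereas our matrix player sees only one sampled constraint.

The unequal stepsizes in (2) remove the need for best responses. When dyadic blocks merge, $u_t$ becomes an average of earlier vectors, and the potential drops by a KL divergence. These drops add up to a negative multiple of $\|\overline w_T\|_1$ in the regret bound. Since the duality gap is nonnegative, this term cannot be large.

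### 4.3 Reusing the Gibbs states

Testing a constraint requires access to $\sigma_{t_0}$, and preparing that state inside the search would multiply $\sqrt m$ by $\sqrt n$. The bank avoids this. Although it holds $K=\widetilde O(1/\varepsilon^2)$ copies, a constraint can be tested on it with only $\widetilde O(1/\varepsilon)$ queries. A search disturbs the bank, but we can restore it with $\widetilde O(\sqrt K)$ state preparations, where rebuilding it would take $K$.

## 5 Analysis (proof of Theorem 1)

### 5.1 Three key lemmas and their combination

The first lemma holds for every payoff sequence, including adaptively chosen ones.

**Lemma 1.** *For any $g_0,\dots,g_{T-1}\in[-1,1]^m$, the weights defined by (2) satisfy*

$$\eta\Big(\max_j\sum_{t<T}g_t(j)-\sum_{t<T}\langle w_t,g_t\rangle\Big)\le2\ln m+\frac{\eta^2T}2-\frac{\|\overline w_T\|_1-2}{2L^2}.$$

*Proof.* See Section 5.2. ∎

The second lemma concerns the ideal process, which is determined by the marks.

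**Lemma 2.** *With probability at least $0.94$, the ideal process has all of the following properties.*

- *(a) Its output satisfies (1), and $\|\overline w_T\|_1\le14L^2D$.*
- *(b) For every $t$, $\theta_{t,j_t}\le w_t(j_t)\ln(100T)$.*
- *(c) For every $t$, at most $\widetilde O(1)$ indices $j$ satisfy $\theta_{t,j}\le e^7\kappa\,\overline w_t(j)$.*
- *(d) $\sum_{t<T}1/\Gamma_t=\widetilde O(T)$.*
- *(e) For every $\ell<M$, the sizes of $\mathcal U_\ell$ over all epochs sum to at most $100M\kappa mT2^{-\ell}$.*

*Proof.* See Appendix B.1. ∎

The third lemma supplies the subroutines. Let $\delta=(\varepsilon/mn)^c$ for a large constant $c$, and let $G=\widetilde O(\beta\sqrt n)$ be the cost of preparing a Gibbs state. Two circuits in the construction are implemented only to accuracy $O(\delta)$. The lemma treats them as exact, and Step 3 below accounts for the difference.

**Lemma 3.** *The subroutines can be built from elementary calls with the following guarantee. Given the history, a call errs with probability at most $\delta$, and its expected number of queries is at most a price, at least one, that is fixed when the call is made. If no call errs, the subroutines meet their specifications at these total prices:*

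| Task | Total price |
|---|---|
| setting up one Gibbs state $\rho_t$ | $\widetilde O(G)$ |
| preparing a bank | $\widetilde O(\beta^2G)$ |
| $\mathtt{Normalize}$ | $\widetilde O(\beta\sqrt m+\beta G)$ |
| $\mathtt{List}(\mathcal U,a)$ with $r$ outputs | $\widetilde O\big(\beta\sqrt{\lvert\mathcal U\rvert(r+1)}+\beta G(r+1)\big)$ |
| $\mathtt{Select}(\mathcal C,t)$, if $\mathcal C$ contains the overall winner | $\widetilde O\big(\lvert\mathcal C\rvert\beta G(1+1/\Gamma_t)\big)$ |

*Proof.* See Appendix B.2. ∎

To prove Theorem 1, fix marks for which the conclusions of Lemma 2 hold. Call an execution *clean* if no elementary call errs.

**Step 1: a clean execution reproduces the ideal process.** Suppose the two agree before round $t$, which lies in the epoch starting at $t_0$. By the specifications, line 3 adds to $\mathcal S_\ell$ every $j\in\mathcal U_\ell$ with $w_{t_0}(j)\ge2^{-\ell}$. It adds only indices with $w_{t_0}(j)\ge e^{-7}2^{-\ell}$. Since $w_0(j)=1/m\ge2^{-M}$, we have for all $0\le\ell\le M$

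$$j\in\mathcal S_\ell\quad\Longrightarrow\quad\overline w_{t_0}(j)\ge e^{-7}2^{-\ell}. \tag{4}$$

Because $b$ is a power of two dividing $t_0$, iterating the map $s\mapsto s^-$ from $t$ reaches $t_0$. Thus $\|u_t-u_{t_0}\|_\infty\le\eta b=1$, and so $w_t\le e^2w_{t_0}$.

Let $j$ be the ideal winner of round $t$. Let $\ell$ be the least level below $M$ with $w_{t_0}(j)\ge2^{-\ell}$, or $\ell=M$ if there is none. Then $w_{t_0}(j)\le2^{1-\ell}$, and Lemma 2(b) gives

$$\theta_{t,j}\le2e^2\ln(100T)\,2^{-\ell}\le\kappa2^{-\ell}.$$

Hence $j\in\mathcal U_\ell$, and $j\in\mathcal S_\ell$ after line 3. It follows that $j\in\mathcal C_t$, so $\mathtt{Select}$ returns $j$. By induction and Lemma 2(a), the output satisfies (1).

**Step 2: the price of a clean execution.** From (4) and Lemma 2(a,c),

$$|\mathcal S_\ell|\le e^72^\ell\|\overline w_T\|_1=\widetilde O(2^\ell)\qquad\text{and}\qquad|\mathcal C_t|=\widetilde O(1).$$

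Fix $\ell<M$. In epoch $i$, let $N_i=|\mathcal U_\ell|$, and let $r_i$ be the number of indices added to $\mathcal S_\ell$. No index is added twice, so $\sum_ir_i=\widetilde O(2^\ell)$. By Cauchy–Schwarz and Lemma 2(e),

$$\sum_i\sqrt{N_i(r_i+1)}\le\Big(\sum_iN_i\Big)^{1/2}\Big(\sum_ir_i\Big)^{1/2}+\beta\sqrt m=\widetilde O\big(\sqrt{mT}+\beta\sqrt m\big)=\widetilde O(\beta\sqrt m).$$

Each added index also belongs to some $\mathcal C_t$ of its epoch, so $\sum_ir_i=\widetilde O(T)$. Summing over $\ell$, all uses of $\mathtt{List}$ have total price $\widetilde O(\beta^2\sqrt m+\beta^3G)$.

By Lemma 2(d), all uses of $\mathtt{Select}$ have total price $\widetilde O(T\beta G)$. The $\beta$ banks, $\beta$ normalizations and $T$ Gibbs states cost $\widetilde O(\beta^2\sqrt m+\beta^3G)$ as well. Every clean execution therefore has price at most

$$Q_0=\widetilde O(\beta^2\sqrt m+\beta^3G)=\widetilde O\big(\sqrt m/\varepsilon^2+\sqrt n/\varepsilon^4\big).$$

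**Step 3: the success probability.** Set the query budget to $100Q_0$. Any clean initial part of an execution extends to a clean execution. The calls up to and including the first error thus have total price at most $Q_0$, and in particular there are at most $Q_0$ of them. An error occurs with probability at most $\delta Q_0$. By Markov's inequality, the budget is exceeded before any error with probability at most $0.01$.

The approximate circuits are used $O(Q_0)$ times, so they change the output distribution by $O(\delta Q_0)$ in total variation. For $c$ large enough, the success probability exceeds $0.9$. ∎

### 5.2 Proof of Lemma 1 (controlling the trajectory)

**Step 1: a conservation law.** Write $t_h=2^h\lfloor t/2^h\rfloor$ for $0\le h<L$. We claim that

$$u_t+\frac1L\sum_{h=0}^{L-1}u_{t_h}=\eta\sum_{s<t}g_s. \tag{5}$$

This holds at $t=0$. For $t\ge1$, compare $t$ with $t^-$. Rounding down to a multiple of $2^h$ fixes both numbers if $h\le\nu(t)$, and sends them to the same number if $h>\nu(t)$. The left sides of (5) at $t$ and $t^-$ therefore differ by

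$$\Big(1+\frac{\nu(t)+1}L\Big)(u_t-u_{t^-})=\eta\sum_{s=t^-}^{t-1}g_s.$$

The claim follows by induction.

Now compare $t$ with $t-1$. We have $(t-1)_h=t-2^h$ for $h\le\nu(t)$, and $(t-1)_h=t_h$ for $h>\nu(t)$. Subtracting the two instances of (5) gives

$$\Big(1+\frac{\nu(t)+1}L\Big)u_t=(u_{t-1}+\eta g_{t-1})+\frac1L\sum_{h=0}^{\nu(t)}u_{t-2^h}. \tag{6}$$

**Step 2: the drop in potential.** Define

$$\Phi(u)=\ln\Big(\frac1m\sum_je^{u(j)}\Big),\qquad\Psi_t=\Phi(u_t)+\frac1L\sum_{h=0}^{L-1}\Phi(u_{t_h}).$$

Then $\nabla\Phi(u_t)=w_t$. For all $u$ and $v$, direct calculation gives

$$\Phi(v)-\Phi(u)-\langle\nabla\Phi(u),v-u\rangle=\mathsf{KL}\big(\nabla\Phi(u)\,\|\,\nabla\Phi(v)\big).$$

Apply this with $u=u_t$ to each vector on the right of (6), and sum with the weights appearing there. The linear terms cancel by (6). Keeping only the divergence for $h=\nu(t)$, we obtain

$$\Phi(u_{t-1}+\eta g_{t-1})+\frac1L\sum_{h=0}^{\nu(t)}\Phi(u_{t-2^h})-\Big(1+\frac{\nu(t)+1}L\Big)\Phi(u_t)\ge\frac1L\mathsf{KL}(w_t\|w_{t^-}).$$

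Hoeffding's lemma gives $\Phi(u_{t-1}+\eta g_{t-1})\le\Phi(u_{t-1})+\eta\langle w_{t-1},g_{t-1}\rangle+\eta^2/2$. Hence

$$\Psi_t-\Psi_{t-1}\le\eta\langle w_{t-1},g_{t-1}\rangle+\frac{\eta^2}2-\frac1L\mathsf{KL}(w_t\|w_{t^-}).$$

We have $\Psi_0=0$. Since $\Phi(u)\ge u(j)-\ln m$, identity (5) gives $\Psi_T\ge\eta\sum_{t<T}g_t(j)-2\ln m$ for every $j$. Summing over $t$ yields

$$\eta\Big(\max_j\sum_{t<T}g_t(j)-\sum_{t<T}\langle w_t,g_t\rangle\Big)\le2\ln m+\frac{\eta^2T}2-\frac1L\sum_{t=1}^T\mathsf{KL}(w_t\|w_{t^-}). \tag{7}$$

**Step 3: chaining.** Let $d_t=\sqrt{w_t}-\sqrt{w_{t^-}}$. The inequality $\ln x\le x-1$ gives $\|d_t\|_2^2\le\mathsf{KL}(w_t\|w_{t^-})$. The sequence $t,t^-,(t^-)^-,\dots$ reaches zero within $L$ steps. Telescoping along it and applying Cauchy–Schwarz,

$$w_t(j)\le\frac2m+2L\sum_{s=1}^Td_s(j)^2\qquad\text{for all }t\le T.$$

The right side does not depend on $t$. Summing over $j$ gives

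$$\|\overline w_T\|_1\le2+2L\sum_{s=1}^T\mathsf{KL}(w_s\|w_{s^-}).$$

Substituting this into (7) proves the lemma. ∎

## 6 Optimality of the leading term

**Theorem 2.** *Let $m,n\ge2$ and $0<\varepsilon\le1/400$. Suppose that, on every input, a quantum algorithm returns with probability at least $2/3$ a probability vector $y$ with $\lambda_{\min}(\sum_jy_jA_j)\ge\mathsf{val}-\varepsilon$. Then its query complexity is*

$$\Omega\Big(\frac{\sqrt m}{\varepsilon}\,\min\Big\{\frac1\varepsilon,\ n,\ \sqrt m\Big\}\Big).$$

The hard instance hides one slightly better constraint in each of about $1/\varepsilon^2$ groups. Each group has its own Pauli matrix, which forces a good solution to use almost all groups even when $n$ is only about $1/\varepsilon$. The proof is in Appendix C.

## 7 Extension: programs in standard form

Consider the program

$$\mathsf{OPT}=\max\{\operatorname{tr}(CX):X\succeq0,\ \operatorname{tr}(A_jX)\le b_j\text{ for all }j\in[m]\}.$$

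We make the customary assumptions. The matrices have norm at most one, $A_1=I$ and $b_1=R\ge1$. Strong duality holds, and some optimal dual solution $y^\star$ satisfies $\|y^\star\|_1\le r$, where $r\ge1$.

We have oracles for the $b_j$ and for block-encodings of $C/\alpha$ and $A_j/\alpha$, with $\alpha\ge1$. Sparse access to $s$-sparse matrices gives $\alpha=s$ (Gilyén et al., 2019).

**Theorem 3.** *For $0<\xi\le1$ and $\gamma=Rr/\xi$, one can estimate $\mathsf{OPT}$ to within $\xi$, with probability at least $2/3$, using $\alpha(\sqrt m\gamma^2+\sqrt n\gamma^4)\operatorname{polylog}(m,n,\alpha,\gamma)$ queries.*

*Proof.* Put $b_j'=\min\{b_j,R\}$, which does not change the feasible set. Feasibility implies $b_j'\ge-R$. For a guess $g\in[-R,R]$, define the $(n+1)$-dimensional matrices

$$B_0=\tfrac14\big((g/R)I-C\oplus0\big),\qquad B_j=\tfrac14\big(A_j\oplus0-(b_j'/R)I\big).$$

Uniform singular value amplification turns a block-encoding of $A_j/\alpha$ into one of $A_j/2$ with $O(\alpha)$ uses, up to logarithmic factors in $\alpha$ and the precision (Gilyén et al., 2019). The same holds for $C$. Linear combinations then give block-encodings of the $B_j$.

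Run Algorithm 1 on these matrices with $\varepsilon=1/(64\gamma)$, and estimate $\lambda_{\min}(\sum_j\widehat y_jB_j)$ to within $\varepsilon$ by Lemma 4(c). This gives $\widehat v$ with $|\widehat v-\mathsf{val}|\le2\varepsilon$.

If $g\le\mathsf{OPT}$, take an optimal $X$. The state $(X/R)\oplus(1-\operatorname{tr}X/R)$ shows that $\mathsf{val}\le0$, so $\widehat v\le2\varepsilon$.

Conversely, suppose $\widehat v\le2\varepsilon$, so that $\mathsf{val}\le4\varepsilon$. Let $X$ be $R$ times the upper-left block of an optimal state. Then $\operatorname{tr}(A_jX)\le b_j+16R\varepsilon$ for all $j$, and

$$g-16R\varepsilon\le\operatorname{tr}(CX)\le\sum_jy_j^\star\operatorname{tr}(A_jX)\le\mathsf{OPT}+16rR\varepsilon.$$

Thus $g\le\mathsf{OPT}+\xi/2$. Binary search on $g$, with a majority vote at each step, completes the proof. ∎

## 8 Discussion

We have determined the quantum query complexity of finding primal–dual solutions to SDPs with many constraints, up to logarithmic factors. The quantity that governs the cost of adaptive sampling in multi-distribution learning also governs the cost of repeated quantum search. Lemma 1 makes it available against any no-regret opponent.

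Several questions remain open. We do not know the optimal power of $1/\varepsilon$ multiplying $\sqrt n$. Theorem 2 concerns explicit dual solutions, and estimating only the value may be cheaper. Finally, our theorems count queries. Algorithm 1 as written generates all its marks and addresses the bank in superposition, and we do not claim a matching bound on the number of gates.

## Appendix A: Auxiliary lemmas

**Lemma 4 (standard quantum primitives).** *Let $H$ be a Hermitian matrix given by a block-encoding, and let $0<\xi,\delta<1$. The costs below omit factors polylogarithmic in $1/\delta$ and in the stated cost.*

- *(a) (Phase estimation with Hamiltonian simulation; Low and Chuang, 2019.) A unitary circuit with $O(1/\xi)$ uses writes an eigenvalue estimate. On any input state, this estimate can be coupled with the outcome of measuring $H$ so that they differ by at most $\xi$, except with probability $\delta$.*
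- *(b) (Amplitude estimation of a Hadamard test; Brassard et al., 2002.) If a unitary $V$ prepares a purification of $\sigma$, then $O(1/\xi)$ uses of $V^{\pm1}$ and of the block-encoding estimate $\operatorname{tr}(H\sigma)$ to within $\xi$, except with probability $\delta$.*
- *(c) (Gibbs states; van Apeldoorn et al., 2020; van Apeldoorn and Gilyén, 2019a; Gilyén et al., 2019.) Let $H$ be $n\times n$ and $\beta\ge1$. Then $O(\beta\sqrt n)$ uses estimate $\lambda_{\min}(H)$ to within $1/\beta$, except with probability $\delta$. Given such an estimate, a unitary circuit with $O(\beta\sqrt n)$ uses prepares a vector within $\delta$ of a purification of $e^{-\beta H}/\operatorname{tr}e^{-\beta H}$.*

**Lemma 5 (fast quantum OR lemma; Brandão et al., 2019).** *Let $\Pi_1,\dots,\Pi_N$ be projectors. There is a test that acts on one copy of a state $\omega$ and uses $O(\sqrt N)$ controlled applications of $\sum_j|j\rangle\langle j|\otimes(I-2\Pi_j)$, with the following guarantees.*

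- *If $\operatorname{tr}(\Pi_j\omega)\ge0.9$ for some $j$, it accepts with probability at least $0.19$.*
- *If $\operatorname{tr}(\Pi_j\omega)\le1/(300N)$ for all $j$, it accepts with probability at most $0.02$.*

**Lemma 6 (matrix multiplicative weights; Arora and Kale, 2016).** *For $0<\eta\le1$ and any indices $j_0,\dots,j_{T-1}$, the states $\rho_t\propto\exp(-\eta\sum_{s<t}A_{j_s})$ satisfy*

$$\sum_{t<T}\operatorname{tr}(A_{j_t}\rho_t)\le\lambda_{\min}\Big(\sum_{t<T}A_{j_t}\Big)+\eta T+\frac{\ln n}\eta.$$

## Appendix B: Proofs of the remaining lemmas

### B.1 Proof of Lemma 2

Condition on the marks of all rounds before $t$. This fixes $w_t$, $\overline w_t$ and $g_t$. The variables $\theta_{t,j}/w_t(j)$ are independent exponentials with rates $w_t(j)$. Their minimum is $\mathrm{Exp}(1)$, and the minimizer $j_t$ has law $w_t$.

**Property (a).** The variables $\langle w_t,g_t\rangle-g_t(j_t)$ are martingale differences, each lying in a predictable interval of length two. By the Azuma–Hoeffding inequality, their sum is at most $4\sqrt T$, except with probability $e^{-8}<0.01$.

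Let $\mathsf{gap}$ denote the left side of (1). Adding Lemmas 1 and 6 and using $\eta^2T=D\ge2$, we obtain

$$\beta\cdot\mathsf{gap}+\frac{\|\overline w_T\|_1}{2L^2}\le2\ln m+\ln n+\frac32D+4\sqrt D+1\le7D.$$

Both terms on the left are nonnegative. Hence $\mathsf{gap}\le7/b\le\varepsilon$ and $\|\overline w_T\|_1\le14L^2D$.

**Property (b).** In each round, the minimum exceeds $\ln(100T)$ with probability $1/(100T)$. The total failure probability is at most $0.01$.

**Property (c).** Given the past, the count $X_t$ in (c) is a sum of independent indicators with mean at most $\mu_t=e^7\kappa\|\overline w_t\|_1$. Therefore $\mathbb E\,e^{X_t-2\mu_t}\le1$. Except with probability $0.01$, we have $X_t\le2\mu_t+\ln(100T)$ for all $t$. Now apply (a).

**Property (d).** For $x\ge0$, given the past,

$$\mathbb P(j_t=j,\ \Gamma_t>x)=\frac{w_t(j)}{w_t(j)+(1-w_t(j))e^x}\ge e^{-x}w_t(j).$$

Summing over $j$ gives $\mathbb P(\Gamma_t\le x)\le x$. Thus all $\Gamma_t$ exceed $1/(100T)$, except with probability $0.01$. The same tail bound gives $\mathbb E\min\{1/\Gamma_t,100T\}\le1+\ln(100T)$. Markov's inequality then proves (d), with an additional failure probability of $0.01$.

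**Property (e).** In each epoch, $\mathbb E|\mathcal U_\ell|\le mb\kappa2^{-\ell}$. Apply Markov's inequality to the sum over epochs, and take a union bound over the $M$ levels. The failure probability is at most $0.01$.

The failure probabilities sum to at most $0.06$. ∎

### B.2 Proof of Lemma 3

**Step 1: preparing the states.** One query gives a block-encoding of $H_s$, by a linear combination of the known $U_{j_r}$. To set up $\rho_s$, we estimate $\lambda_{\min}(H_s)$ once, which is an elementary call. Lemma 4(c) then gives a preparation circuit with $G$ queries. This circuit is within $O(\delta)$, in operator norm, of a unitary that prepares an exact purification. It is the first of the two circuits that we treat as exact.

Pad these circuits to a common pattern of controlled queries, and run them controlled on a superposition over $s$. This gives a unitary $V_t$ that prepares a purification of the mixture $\sigma_t$ with $O(G)$ queries. The same construction prepares $\widehat\rho$.

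Fix an epoch, and write $u=u_{t_0}$ and $|\psi\rangle=V_{t_0}|0\rangle$. Put

$$\tau=\frac1{M+1},\qquad K=\big\lceil32(\beta/\tau)^2\ln(1200m)\big\rceil.$$

The bank is $|\mathcal B\rangle=|\psi\rangle^{\otimes K}$. It costs $O(KG)=\widetilde O(\beta^2G)$ queries.

**Step 2: testing one constraint.** Let $\overline A_j=\frac1K\sum_{k=1}^KA_j^{(k)}$, where $A_j^{(k)}$ acts on copy $k$. To block-encode it, prepare a uniform superposition over $k$, swap copy $k$ with copy $1$, query on copy $1$, and undo the swap and the superposition. This takes one query and works coherently in $j$.

Measuring $\overline A_j$ on the bank yields the mean of $K$ independent variables in $[-1,1]$, each with expectation $\operatorname{tr}(A_j\sigma_{t_0})$. By Hoeffding's inequality, the error exceeds $\tau/(4\beta)$ with probability at most $1/(600m)$.

Apply Lemma 4(a) with the same accuracy and failure probability, and multiply the result by $\beta_{t_0}$. By (3), this estimates $u(j)$ to within $\tau/2$, except with probability $1/(300m)$. It uses $\widetilde O(\beta)$ queries.

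Given a threshold $a_j$, raise a flag when the estimate is at least $a_j-\tau/2$. Let $\Pi_j$ be the projector onto a raised flag, conjugated by this circuit. On $|\mathcal B\rangle|0\rangle$, its expectation is at least $0.9$ if $u(j)\ge a_j$, and at most $1/(300m)$ if $u(j)<a_j-\tau$. Lemma 5 therefore applies to any set $\mathcal U\subseteq[m]$, at a cost of $\widetilde O(\beta\sqrt{|\mathcal U|})$ queries.

**Step 3: recognizing the bank.** The projectors $I-|\psi\rangle\langle\psi|$ on the $K$ copies commute. Label their joint eigenspaces by $x\in\{0,1\}^K$. The eigenspace $x=0$ is spanned by $|\mathcal B\rangle$. On eigenspace $x$, the operator

$$\sum_k|k\rangle\langle k|\otimes\big(2|\psi\rangle\langle\psi|-I\big)^{(k)}$$

is the phase oracle $|k\rangle\mapsto(-1)^{x_k}|k\rangle$. With controlled swaps, it takes one use of $V_{t_0}$ and one of its inverse.

Run Grover's algorithm coherently to compute the OR of $x$ with error probability $\delta^2$, copy the answer, and uncompute. This uses $\widetilde O(\sqrt K\,G)=\widetilde O(\beta G)$ queries. The eigenspaces are orthogonal and invariant, and the error in norm is $O(\delta)$ on each of them. With fresh workspace, the circuit thus implements the projective measurement

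$$\{|\mathcal B\rangle\langle\mathcal B|,\ I-|\mathcal B\rangle\langle\mathcal B|\}$$

to within $O(\delta)$ on every input. It is the second circuit that we treat as exact.

**Step 4: testing a set and restoring the bank.** By deferring measurements, write the test of Lemma 5 as a projective measurement $\{P,I-P\}$ on $|\phi\rangle=|\mathcal B\rangle|0\rangle$. Step 3 also lets us measure $\{|\phi\rangle\langle\phi|,I-|\phi\rangle\langle\phi|\}$. Alternate the two measurements until the second finds $|\phi\rangle$, and report the first outcome of the first.

Let $p=\langle\phi|P|\phi\rangle$. If $p\in\{0,1\}$, one alternation suffices. Otherwise, the state stays in the plane spanned by $P|\phi\rangle$ and $(I-P)|\phi\rangle$. Each alternation switches between $|\phi\rangle$ and its orthogonal vector in that plane with probability $q=2p(1-p)$. The expected number of alternations is $1+q\cdot(1/q)=2$.

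The bank is restored on termination, so repeated runs are independent. Take $O(\log(1/\delta))$ runs, and answer yes if more than a tenth accept. This defines an elementary call $\mathtt{Test}(\mathcal U,(a_j))$ of price

$$\widetilde O\big(\beta\sqrt{|\mathcal U|}+\beta G\big).$$

Except with probability $\delta$, its answer obeys

$$\text{yes}\ \Longrightarrow\ \max_{j\in\mathcal U}\big(u(j)-a_j\big)\ge-\tau,\qquad\quad\text{no}\ \Longrightarrow\ \max_{j\in\mathcal U}\big(u(j)-a_j\big)<0. \tag{8}$$

An empty set is answered no without any queries.

**Step 5: implementing $\mathtt{List}$.** Suppose $\mathcal U$ is nonempty, and let $h_0=\lceil\log_2|\mathcal U|\rceil\le M$. Partition $\mathcal U$ along a binary tree whose nodes at depth $h$ have at most $2^{h_0-h}$ elements.

Starting at the root, test each node of depth $h$ with the common threshold $a-h\tau$. If the answer is yes, test both children. Return the elements of the leaves that answer yes.

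By (8), every $j$ with $u(j)\ge a$ is returned. Every returned index satisfies $u(j)\ge a-(h_0+1)\tau\ge a-1$.

A node of depth $h$ that answers yes contains an index with $u(j)\ge a-(h+1)\tau$. If the node is not a leaf, one of its children must therefore answer yes. So every node that answers yes contains a returned index.

With $r$ outputs, the number of tests at depth $h\ge1$ is then at most $\min\{2^h,2r\}\le\sqrt{2^{h+1}r}$. Their total price is $\widetilde O(\beta\sqrt{|\mathcal U|r}+\beta Gr)$. Summing over depths and adding the root gives the stated bound.

**Step 6: implementing $\mathtt{Normalize}$.** Let $Z=\sum_je^{u(j)}$, so that $-\beta\le\ln Z\le\beta+\ln m$. Draw fresh independent variables $\zeta_j\sim\mathrm{Exp}(1)$, and let $X=\max_j(u(j)-\ln\zeta_j)$. Then $Ze^{-X}$ is $\mathrm{Exp}(1)$, so $|X-\ln Z|\le2$ with probability greater than $0.87$.

Testing $[m]$ with thresholds $a_j=a+\ln\zeta_j$ certifies either $X\ge a-1$ or $X<a$. On the event above, binary search over the integers in $[-\beta-3,\beta+\ln m+4]$ finds $X$ to within one. This gives $\ln Z$ to within three.

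Return the median of $O(\log(1/\delta))$ repetitions, with the error probabilities of the inner tests reduced accordingly. We count the whole procedure as one elementary call, of price $\widetilde O(\beta\sqrt m+\beta G)$.

**Step 7: implementing $\mathtt{Select}$.** For $i=0,1,2,\dots$, estimate every score in $\mathcal C$ to within $2^{-i}$. By (3) and Lemma 4(b), each estimate is an elementary call of price $\widetilde O(2^i\beta G)$.

Stop when one estimate exceeds all the others by more than $2^{1-i}$. The corresponding index has the largest score in $\mathcal C$. If $\mathcal C$ contains the overall winner, the procedure has stopped by the time $2^{2-i}<\Gamma_t$. Summing the geometric series gives the stated price. ∎

## Appendix C: Proof of the lower bound in Theorem 2

**The construction.** Let $d$ be the power of two in $(n/4,n/2]$, and set

$$q=\min\big\{\lfloor(400\varepsilon)^{-2}\rfloor,\ d^2,\ \lfloor m/2\rfloor\big\},\qquad N=\lfloor m/q\rfloor\ge2,\qquad\Delta=100\varepsilon\le\tfrac14.$$

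Choose distinct $d\times d$ Pauli matrices $P_1,\dots,P_q$, and let $\overline P$ be their average. Define

$$B_g=\tfrac14\operatorname{diag}(1,-1)\otimes(P_g-\overline P),$$

padded with zeros to dimension $n$. Then $\|B_g\|\le1/2$. For a hidden string $x\in[N]^q$, the constraints are

$$A_{g,i}=B_g+\Delta\,\mathbf 1\{i=x_g\}\,I,\qquad g\in[q],\ i\in[N].$$

Call the constraint $(g,x_g)$ *special*. The remaining $m-qN$ constraints equal $B_1$ and count as non-special members of group 1.

Each matrix $A$ is given by the block-encoding

$$U(A)=\begin{pmatrix}A&\sqrt{I-A^2}\\ \sqrt{I-A^2}&-A\end{pmatrix}.$$

The matrices $B_g$ and $B_g+\Delta I$ commute and have spectra in $[-3/4,3/4]$. On this interval $\sqrt{1-\lambda^2}$ is 2-Lipschitz, so

$$\|U(B_g+\Delta I)-U(B_g)\|\le3\Delta. \tag{9}$$

**A good solution reveals most of $x$.** For a probability vector $y$, let $p_g$ be its mass on group $g$, and let $\mu$ be its total mass on non-special constraints. Orthogonality of the Pauli matrices gives $\|\sum_gc_gP_g\|\ge\|c\|_2$ for real $c$. Hence

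$$\lambda_{\min}\Big(\sum_jy_jA_j\Big)=\Delta(1-\mu)-\frac14\Big\|\sum_g\Big(p_g-\frac1q\Big)P_g\Big\|\le\Delta(1-\mu)-\frac14\Big\|p-\frac{\mathbf 1}q\Big\|_2.$$

The uniform distribution $y^\star$ on the special constraints attains $\Delta$, so $\mathsf{val}=\Delta$. An $\varepsilon$-optimal $y$ therefore has $\mu\le0.01$ and $\|p-\mathbf 1/q\|_1\le4\varepsilon\sqrt q\le0.01$. It follows that

$$\|y-y^\star\|_1\le2\mu+\|p-\mathbf 1/q\|_1\le0.03.$$

Decode $\widehat x_g=\arg\max_{i\in[N]}y_{g,i}$. A wrongly decoded group contributes at least $y_{g,x_g}+|y_{g,x_g}-1/q|\ge1/q$ to $\|y-y^\star\|_1$. So at least $97\%$ of the groups are decoded correctly. For a uniformly random $g$, the algorithm thus finds $x_g$ with probability at least $\frac23\cdot0.97$.

**Bounding the progress per query.** Draw $x$ and $g$ uniformly. Obtain $x'$ from $x$ by redrawing coordinate $g$ uniformly and independently. Purify the algorithm, let $|\phi_x^s\rangle$ be its state after $s$ queries, and define

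$$W_s=\mathbb E\,\big|\langle\phi_x^s|\phi_{x'}^s\rangle\big|.$$

Initially $W_0=1$. Fix a query, and let $a_x(j)$ be the norm of the component that queries constraint $j$ on input $x$. The oracles for $x$ and $x'$ are block diagonal and differ only at $(g,x_g)$ and $(g,x_g')$. By (9) and the symmetry between $x$ and $x'$,

$$|W_{s+1}-W_s|\le6\Delta\ \mathbb E\big[a_x(g,x_g)\,a_{x'}(g,x_g)\big].$$

Averaging over $g$ gives $\mathbb E\,a_x(g,x_g)^2\le1/q$. The pair $(g,x_g)$ is uniform and independent of $x'$, so $\mathbb E\,a_{x'}(g,x_g)^2\le1/(qN)$. By Cauchy–Schwarz,

$$|W_{s+1}-W_s|\le\frac{6\Delta}{q\sqrt N}.$$

**Conclusion.** Suppose the algorithm makes $Q$ queries. The event $\widehat x_g=x_g$ has average probability at least $\frac23\cdot0.97$ on input $x$. On input $x'$, its average probability is $1/N\le1/2$. The expected trace distance between the two final states is therefore at least $1/7$.

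Pure states at trace distance $t$ have overlap $\sqrt{1-t^2}\le1-t^2/2$. Jensen's inequality gives $W_Q\le1-1/98$, and hence

$$Q\ge\frac{q\sqrt N}{588\Delta}=\Omega\Big(\frac{\sqrt{mq}}{\varepsilon}\Big).$$

Since $q=\Omega(\min\{\varepsilon^{-2},n^2,m\})$, the theorem follows. ∎
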